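\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title[Hahn's Euler--Lagrange equation under sharp growth]
{The higher-order Hahn Euler--Lagrange equation
under a sharp growth condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 39A13; Secondary 49K05, 49N60}

\keywords{Hahn's calculus, Euler--Lagrange equations, Osgood condition,
regularity of minimizers, Lavrentiev phenomenon}

\begin{abstract}
We study Hahn variational problems of any order, with end-points on
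disjoint orbits, over functions whose highest difference is only
summable. For $C^1$ Lagrangians with coercive highest momentum, a growth
condition of Osgood type forces every extremizer to have bounded highest
difference and to satisfy the integral Euler--Lagrange equation across
the fixed point of the Hahn operator. If the fixed point lies in the
interval, and the Lagrangian is also smooth and, in the highest
difference, superlinear with positive definite Hessian, then minimizers
exist and extend to smooth functions. In this class the Osgood condition
is necessary as well as sufficient.
\end{abstract}

\maketitle

\section{Introduction}

Quantum variational calculus treats optimization problems in which a
difference quotient takes the place of the derivative. One of its
attractions is that trajectories need not be differentiable. A necessary
optimality condition in this setting should therefore ask as little
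regularity of the unknown as possible.

We work with the operator of Hahn \cite{Hahn},
\[
D_{q,\omega}[f](t)=\frac{f(qt+\omega)-f(t)}{(q-1)t+\omega},
\qquad 0<q<1,\quad \omega\ge0,
\]
and with its inverse, the Jackson--N\"orlund integral \cite{AHA}. At the
fixed point $\omega_0=\omega/(1-q)$ the quotient degenerates into a
derivative. The variational theory was begun by Bangerezako \cite{Bang}
for $\omega=0$ and by Malinowska and Torres \cite{MT} for $\omega>0$.
Brito da Cruz, Martins and Torres \cite{BMT} obtained the
Euler--Lagrange equation for problems of any order $r$, and asked which
conditions on the data make a minimizer regular. Later work deals with
free end-points \cite{MM} and with symmetric and more general operators
\cite{BMTsym,BM}. On time scales, a higher-order equation in integral
form for piecewise $C^r$ minimizers is given in \cite{FMT}.

The theorem of \cite{BMT}, which is the result closest to ours, assumes
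that the $r$th difference of the extremizer is continuous at $\omega_0$.
It also assumes a uniform differentiability property, and that the
partial derivatives of the Lagrangian are differentiable at $\omega_0$
along \emph{every} admissible function. The last requirement is severe.
It already fails, with $E\equiv1$, for the beam problem
\begin{equation}
\label{eq:beam}
\int_a^b\Big[\tfrac12\big(E(t)D^2_{q,\omega}[y](t)\big)^2
-\xi(t)\,y(q^2t+q\omega+\omega)\Big]d_{q,\omega}t\longrightarrow\min
\end{equation}
that motivates that paper (Remark~\ref{rem:compare}). Moreover, the
direct method only yields minimizers whose $r$th difference is summable.

Here we prove the Euler--Lagrange equation in this larger class, for
vector-valued unknowns and end-points with disjoint orbits. Away from
$\omega_0$ it holds whenever the Lagrangian $L(t,u_0,\dots,u_r)$ is
differentiable in $u$. This is elementary, and the difficulty lies at
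$\omega_0$. Suppose that $L$ and the gradients $L_{u_i}$ are continuous
and that, for bounded $u_0,\dots,u_{r-1}$, one has $|L_{u_r}|\to\infty$
uniformly as $|u_r|\to\infty$ and
\begin{equation}
\label{eq:growth}
|L_{u_i}|\le C\big(\Lambda\,\psi(W)\big)^{r-i}\,W,
\qquad i=0,\dots,r-1,
\end{equation}
where $\Lambda=1+|L|+|u_r|$, $W=1+|L_{u_r}|$, and
$\psi:[1,\infty)\to[1,\infty)$ is nondecreasing. We show that if
\begin{equation}
\label{eq:osgood}
\int_1^\infty\frac{dx}{x\,\psi(x)}=\infty,
\end{equation}
then every extremizer has bounded $r$th difference and satisfies the
equation in integral form across $\omega_0$ (Theorem~\ref{thm:EL}). For
the extremizers considered in \cite{BMT} the continuity assumption alone
is enough.

Now let $a\le\omega_0\le b$, and let $L$ also be smooth and, in $u_r$,
superlinear with positive definite Hessian. Then minimizers exist and
agree with $C^\infty$ functions on the set seen by the functional, which
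gives an answer to the question of \cite{BMT}. In this class
\eqref{eq:osgood} is exact. For \emph{every} $\psi$ that violates it
there is a problem with a Lavrentiev gap, none of whose minimizers
satisfies the equation at $\omega_0$ (Corollary~\ref{cor:iff}).

Several ideas come from the classical calculus of variations. There,
Ball and Mizel \cite{BallMizel} showed that minimizers can violate the
Euler--Lagrange equation, and growth conditions of Tonelli--Morrey type
exclude this; see Clarke and Vinter \cite{CV85,CV90} and Sarychev and
Torres \cite{ST}. For $r=1$ and $\psi\equiv1$, \eqref{eq:growth} is
modelled on a condition in \cite{CV85}. The features particular to our
result are the powers $r-i$ and the exact criterion \eqref{eq:osgood}.
Our main estimate ends with a discrete form of Bihari's argument
\cite{Bihari}, and our counterexample adapts the crossing argument of
Mani\`a \cite{Mania}. The existence and smoothness proofs follow the
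methods of Tonelli and Hilbert (see \cite{BGH}).

Section~\ref{sec:prelim} contains the facts we need from Hahn's
calculus. The results are in Section~\ref{sec:main}: a fundamental lemma
and an a priori estimate in \S\ref{sub:lemmas}, the Euler--Lagrange
equation in \S\ref{sub:EL}, existence and regularity in
\S\ref{sub:reg}, sharpness in \S\ref{sub:sharp}, and an example in
\S\ref{sub:ex}.

\section{Preliminaries}
\label{sec:prelim}

Fix $q\in(0,1)$, $\omega\ge0$ and $a<b$. Put $\sigma(t)=qt+\omega$,
$f^{\sigma^k}=f\circ\sigma^k$, $D=D_{q,\omega}$, and
\[
\T=[a,b]_{q,\omega}
:=\{\sigma^k(a):k\ge0\}\cup\{\sigma^k(b):k\ge0\}\cup\{\omega_0\},
\qquad \T^*:=\T\setminus\{\omega_0\}.
\]
\emph{Throughout, the orbits of $a$ and $b$ under $\sigma$ are
disjoint.} This is automatic if $a\le\omega_0\le b$, and it cannot be
omitted (Remark~\ref{rem:caveats}). The orbit of an end-point
$c\ne\omega_0$ is called a \emph{branch}. Thus $\T$ is compact and
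$\T^*$ consists of one or two branches. The translation
$t\mapsto t-\omega_0$ turns $\sigma$ into $t\mapsto qt$, so \emph{in all
proofs we take $\omega_0=0$}.

For $f:\T^*\to\R^n$ all differences $D^jf$ are defined on $\T^*$. Direct
computation gives (cf.\ \cite{AHA,BMT})
\begin{gather}
\label{eq:rules}
D[f\cdot g]=f\cdot Dg+Df\cdot g^\sigma,\qquad
D[f^\sigma]=q\,(Df)^\sigma,\\
\label{eq:tele}
f(t)-f(\sigma^N(t))
=(1-q)(t-\omega_0)\sum_{k=0}^{N-1}q^kDf(\sigma^k(t)).
\end{gather}
If $f$ has a finite limit at $\omega_0$, the same along each branch, we
denote it by $f(\omega_0)$ and call $f$ \emph{continuous at $\omega_0$}.
For $0\le m\le\infty$, $\cC^m$ is the space of functions $f$ such that
$D^jf$ is continuous at $\omega_0$ for all integers $0\le j\le m$.

\begin{definition}
Let $\mu(t)=(1-q)|t-\omega_0|$. A function $g$ on $\T^*$ is
\emph{summable} if $\|g\|_1:=\sum_{t\in\T^*}\mu(t)|g(t)|<\infty$. For
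such $g$ we set $Jg(\omega_0)=0$,
\[
Jg(t)=\int_{\omega_0}^tg\,d_{q,\omega}\tau
:=(1-q)(t-\omega_0)\sum_{k=0}^\infty q^kg(\sigma^k(t)),\qquad t\in\T^*,
\]
and $\int_a^bg\,d_{q,\omega}t:=Jg(b)-Jg(a)$.
\end{definition}

Bounded functions are summable. If $a\le\omega_0\le b$, then
$\int_a^bg\,d_{q,\omega}t=\sum_{\T^*}\mu g$.

\begin{lemma}[cf.\ \cite{AHA}]
\label{lem:basic}
Let $f,g:\T^*\to\R^n$.
\begin{enumerate}
\item If $g$ is summable, then $Jg$ tends to $0$ at $\omega_0$,
$|Jg|\le\|g\|_1$, and $DJg=g$.
\item If $Df$ is summable, then $f$ has a finite limit along each
branch. If $f$ is also continuous at $\omega_0$, then
$f=f(\omega_0)+JDf$.
\item If $f\in\cC^1$, then $Df(\omega_0)$ is the derivative of $f$ at
$\omega_0$ along $\T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (1) follows from the definition, and (2) from \eqref{eq:tele}. For
(3), item (2) gives
$(f(t)-f(0))/t=(1-q)\sum_kq^kDf(q^kt)\to Df(0)$.
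\end{proof}

The ratios of distinct points of $\T^*-\omega_0$ stay away from $1$.
Hence there is $\chi\in C_c^\infty((0,\infty))$, with $\chi\ge0$ and
$\chi(1)=1$, such that the functions
\[
\chi_s(t):=\chi\Big(\frac{t-\omega_0}{s-\omega_0}\Big),\qquad s\in\T^*,
\]
have pairwise disjoint supports. In particular $\chi_s$ vanishes on
$\T\setminus\{s\}$.

\begin{lemma}
\label{lem:ext}
Let $0\le m\le\infty$. A function belongs to $\cC^m$ if and only if it
is the restriction of a function in $C^m(\R,\R^n)$.
\end{lemma}

\begin{proof}
If $h\in C^m(\R,\R^n)$ and $m\ge1$, then
$Dh(t)=(1-q)^{-1}\int_q^1h'(\tau t)\,d\tau$, so $Dh$ is of class
$C^{m-1}$. By iteration, $h$ restricts to an element of $\cC^m$, and
$D^jh(0)$ equals $h^{(j)}(0)$ times a positive factor depending only on
$j$ and $q$.

Conversely, let $f\in\cC^m$. Choose $h\in C^\infty$ with
$D^jh(0)=D^jf(0)$ for all integers $j\le m$: a polynomial if $m<\infty$,
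and a function given by Borel's theorem on prescribed Taylor series if
$m=\infty$. Put $R=f-h$ and fix an integer $j\le m$. By
Lemma~\ref{lem:basic}, $R=J^jD^jR$. Since
$|Jg(t)|\le|t|\sup_k|g(q^kt)|$, we get $R(t)=o(|t|^j)$. The function
$\tilde R=\sum_{s\in\T^*}R(s)\chi_s$ is smooth off $0$, and
$\tilde R^{(l)}(t)=o(|t|^{j-l})$ for $l\le j$. So $\tilde R$ is of class
$C^j$ on $\R$, and $h+\tilde R$ is the required extension.
\end{proof}

\section{Main Results}
\label{sec:main}

Let $r,n\ge1$ and
\[
\cW^r:=\{y:\T^*\to\R^n\mid y\in\cC^{r-1},\ D^ry\text{ is summable}\}.
\]
For $0\le i\le r$ write
\[
y_{[i]}:=D^i\big[y^{\sigma^{r-i}}\big]=q^{i(r-i)}(D^iy)^{\sigma^{r-i}},
\qquad \{y\}(t):=\big(t,y_{[0]}(t),\dots,y_{[r]}(t)\big).
\]
Given $L:\T\times(\R^n)^{r+1}\to\R$ and $\alpha_j,\beta_j\in\R^n$, we
consider the problem
\begin{equation}
\label{P}\tag{P}
\begin{gathered}
\cL[y]=\int_a^bL\{y\}(t)\,d_{q,\omega}t\longrightarrow\mathrm{extr},
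\qquad y\in\cW^r,\\
D^jy(a)=\alpha_j,\quad D^jy(b)=\beta_j,\qquad j=0,\dots,r-1.
\end{gathered}
\end{equation}
At an end-point $c\ne\omega_0$, the boundary conditions amount to
prescribing $y$ at $c,\sigma(c),\dots,\sigma^{r-1}(c)$.

\begin{definition}
A function $y\in\cW^r$ is \emph{admissible} if it satisfies the boundary
conditions and $L\{y\}$ is summable. A \emph{minimizer} is an admissible
function with the least value of $\cL$. A \emph{variation} is a function
$\eta\in C^\infty(\R,\R^n)$ with zero boundary data, that is,
$D^j\eta(a)=D^j\eta(b)=0$ for $j<r$.
\end{definition}

\begin{definition}
An admissible $y$ is a \emph{weak extremizer} if, for every variation
$\eta$, the function $\epsilon\mapsto\cL[y+\epsilon\eta]$ has a local
extremum at $0$ relative to the set of $\epsilon$ for which
$y+\epsilon\eta$ is admissible.
\end{definition}

Minimizers are weak extremizers. So are the local extremizers of
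\cite{BMT}, which are taken in a space $\mathcal Y^r$ whose restriction
to $\T$ is $\cC^r$.

Each result below says which of the following hypotheses it uses.
\begin{enumerate}
\item[(A1)] $L(t,\cdot)$ is differentiable for every $t\in\T$.
\item[(A2)] $L,L_{u_0},\dots,L_{u_r}$ are continuous on
$\T\times(\R^n)^{r+1}$.
\item[(A3)] For a given nondecreasing $\psi:[1,\infty)\to[1,\infty)$ and
every $R>0$, the following holds for $t\in\T$ and
$|u_0|,\dots,|u_{r-1}|\le R$: $|L_{u_r}|\to\infty$ uniformly as
$|u_r|\to\infty$, and \eqref{eq:growth} is satisfied with some $C=C(R)$.
\item[(A4)] For $t\in\T$ one has
$L\ge\Theta(|u_r|)-C(1+|u_0|+\dots+|u_{r-1}|)$, where $C$ is a constant,
$\Theta\ge0$, and $\Theta(x)/x\to\infty$ as $x\to\infty$.
\end{enumerate}

\subsection{A fundamental lemma and an a priori estimate}
\label{sub:lemmas}

To arbitrary functions $f_0,\dots,f_r:\T^*\to\R^n$ we attach the
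analogues of Ostrogradsky's \emph{momenta},
\begin{equation}
\label{eq:momenta}
P_r:=f_r,\qquad P_i:=f_i-q^{-i}DP_{i+1},\quad i=r-1,\dots,0.
\end{equation}
Then $P_0=\sum_{i=0}^r(-1)^iq^{-i(i-1)/2}D^if_i$ on $\T^*$. Whenever the
integrand is summable we put
\[
\ell(\eta):=\int_a^b\sum_{i=0}^rf_i\cdot\eta_{[i]}\,d_{q,\omega}t.
\]
The next lemma extends the higher-order fundamental lemma of \cite{BMT}.
In the manner of du Bois-Reymond, it assumes no differentiability of the
$f_i$ at $\omega_0$.

\begin{lemma}[Fundamental lemma]
\label{lem:fund}
If $\ell(\eta)=0$ for all variations that vanish near $\omega_0$, then
$P_0=0$ on $\T^*$. If $f_0,\dots,f_r$ are bounded, the following are
equivalent:
\begin{enumerate}
\item[(a)] $\ell(\eta)=0$ for all variations $\eta$;
\item[(b)] $P_0=0$ on $\T^*$, and $P_1,\dots,P_r$ are continuous at
$\omega_0$;
\item[(c)] $\ell(\eta)=0$ for all $\eta\in\cW^r$ with zero boundary
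data.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\eta\in\cW^r$ have zero boundary data. For $1\le i\le r$ put
$\xi_i=D^{i-1}[\eta^{\sigma^{r-i}}]$, and let
$B=\sum_{i=1}^rP_i\cdot\xi_i$. By \eqref{eq:rules}, $D\xi_i=\eta_{[i]}$
and $\xi_i^\sigma=q^{-(i-1)}\eta_{[i-1]}$. Hence
\[
D[P_i\cdot\xi_i]=P_i\cdot\eta_{[i]}+(f_{i-1}-P_{i-1})\cdot\eta_{[i-1]},
\]
and summing over $i$ gives
$DB=\sum_{i=0}^rf_i\cdot\eta_{[i]}-P_0\cdot\eta^{\sigma^r}$. At an
end-point $c\ne0$ each $\xi_i(c)$ is a combination of
$\eta(c),\dots,\eta(q^{r-1}c)$, so $B(c)=0$. By \eqref{eq:tele},
\begin{equation}
\label{eq:green}
(1-q)c\sum_{k=0}^{N-1}q^k
\Big(\sum_{i=0}^rf_i\cdot\eta_{[i]}-P_0\cdot\eta^{\sigma^r}\Big)(q^kc)
=-B(q^Nc).
\end{equation}

For $s\in\T^*$ and $e\in\R^n$, the function $\eta=\chi_{q^rs}\,e$ is a
variation that vanishes near $0$. For it $B(q^Nc)=0$ when $N$ is large,
and \eqref{eq:green} gives $\ell(\eta)=\pm\mu(s)P_0(s)\cdot e$. This
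proves the first assertion.

Now let the $f_i$ be bounded. Each of (a), (b), (c) implies $P_0=0$, so
we assume this. Since $DP_{i+1}=q^i(f_i-P_i)$, induction on $i$ and
Lemma~\ref{lem:basic} show that each $P_i$ is bounded and has a limit
$P_i^c$ along the branch of $c$. Also,
$\xi_i(t)\to q^{(i-1)(r-i)}D^{i-1}\eta(0)$ as $t\to0$.

If $0$ is an end-point, there is only one branch, so (b) holds. In this
case $D^{i-1}\eta(0)=0$, so $B(t)\to0$, and (a) and (c) hold as well.
Otherwise, letting $N\to\infty$ in \eqref{eq:green} gives
\[
\ell(\eta)=\sum_{i=1}^rq^{(i-1)(r-i)}(P_i^a-P_i^b)\cdot D^{i-1}\eta(0).
\]
Thus (b) implies (c), which implies (a). A polynomial times a smooth
cut-off, equal to $1$ near $0$ and with small support, is a variation,
and its values $\eta(0),\dots,D^{r-1}\eta(0)$ can be chosen freely. So
(a) implies (b).
\end{proof}

The boundedness needed in Lemma~\ref{lem:fund} will come from the
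following estimate.

\begin{lemma}[A priori estimate]
\label{lem:apriori}
Let $\psi:[1,\infty)\to[1,\infty)$ be nondecreasing and satisfy
\eqref{eq:osgood}. Suppose that $P_0=0$ on $\T^*$ and that, for some
summable $\Lambda\ge0$ and some $C\ge1$,
\[
|f_i|\le C\big(\Lambda\,\psi(1+|f_r|)\big)^{r-i}(1+|f_r|)
\quad\text{on }\T^*,\qquad i=0,\dots,r-1.
\]
Then $f_r$ is bounded.
\end{lemma}

\begin{proof}
Consider a branch $t_k=q^kc$ and put
\[
Q_i(k)=|t_k|^{r-i}|P_i(t_k)|,\qquad x_k=1+\sum_{i=1}^rQ_i(k),\qquad
\theta_k=|t_k|\Lambda(t_k).
\]
Then $Q_0=0$, $1+|f_r(t_k)|\le x_k$, and $\sum_k\theta_k<\infty$. For
$0\le i<r$, \eqref{eq:momenta} reads
\[
P_{i+1}(t_{k+1})=P_{i+1}(t_k)-(1-q)q^it_k\big(f_i(t_k)-P_i(t_k)\big).
\]
Multiplying by $|t_{k+1}|^{r-i-1}$, we obtain
\[
Q_{i+1}(k+1)\le q^{r-i-1}\big(Q_{i+1}(k)+(1-q)Q_i(k)\big)
+|t_k|^{r-i}|f_i(t_k)|.
\]
Add these $r$ inequalities. On the right, $Q_r(k)$ has coefficient $1$,
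while for $1\le i<r$ the coefficient of $Q_i(k)$ is
$q^{r-i}+(1-q)q^{r-i-1}=q^{r-i-1}\le1$. Therefore
\[
x_{k+1}\le x_k\Big(1+C\sum_{j=1}^r\big(\theta_k\psi(x_k)\big)^j\Big)
\le x_k\big(1+C\theta_k\psi(x_k)\big)^r
\le x_k\,e^{rC\theta_k\psi(x_k)}.
\]
Let $\Psi(x)=\int_1^xd\tau/(\tau\psi(\tau))$. If $x_{k+1}\ge x_k$, the
monotonicity of $\psi$ gives
\[
\Psi(x_{k+1})-\Psi(x_k)\le\frac{\log(x_{k+1}/x_k)}{\psi(x_k)}
\le rC\theta_k.
\]
If $x_{k+1}<x_k$, the left side is negative. Hence
$\Psi(x_k)\le\Psi(x_0)+rC\sum_j\theta_j$ for all $k$. By
\eqref{eq:osgood}, the sequence $(x_k)$ is bounded.
\end{proof}

\subsection{The higher-order Euler--Lagrange equation}
\label{sub:EL}

For an admissible $y$ we take from now on $f_i=L_{u_i}\{y\}$, and we
call the functions \eqref{eq:momenta} the momenta of $y$.

\begin{theorem}[Euler--Lagrange equation in $\cW^r$]
\label{thm:EL}
Let $L$ satisfy {\rm(A1)} and let $y$ be a weak extremizer of \eqref{P}.
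\begin{enumerate}
\item For all $t\in\T^*$,
\begin{equation}
\label{eq:EL}
\sum_{i=0}^r(-1)^iq^{-i(i-1)/2}D^i\big[L_{u_i}\{y\}\big](t)=0.
\end{equation}

\item Assume also {\rm(A2)}, and either that $D^ry$ is bounded or that
{\rm(A3)} holds with a function $\psi$ satisfying \eqref{eq:osgood}.
Then $D^ry$ is bounded, the momenta are continuous at $\omega_0$, and
\begin{equation}
\label{eq:ELint}
P_0=0,\qquad
P_{i+1}(t)=P_{i+1}(\omega_0)
+q^i\int_{\omega_0}^t(f_i-P_i)\,d_{q,\omega}\tau
\end{equation}
for all $t\in\T$ and $i=0,\dots,r-1$.

\item In the situation of {\rm(2)}, assume either that $y\in\cC^r$ or
that the map
$v\mapsto L_{u_r}(\omega_0,y_{[0]}(\omega_0),\dots,y_{[r-1]}(\omega_0),v)$
is injective. Then $y\in\cC^r$, the momenta belong to $\cC^1$, and
\begin{equation}
\label{eq:ELnest}
f_0-D\Big[f_1-q^{-1}D\big[f_2-\dots-q^{-(r-1)}D[f_r]\cdots\big]\Big]=0
\end{equation}
at every point of $\T$, including $\omega_0$.
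\end{enumerate}
\end{theorem}

\begin{proof}
(1) If a variation $\eta$ vanishes near $0$, only finitely many terms of
$\cL[y+\epsilon\eta]$ depend on $\epsilon$. So $y+\epsilon\eta$ is
admissible for all $\epsilon$, and by (A1) the derivative at
$\epsilon=0$ is $\ell(\eta)$. It must vanish, and Lemma~\ref{lem:fund}
gives $P_0=0$, which is \eqref{eq:EL}.

(2) The functions $y_{[0]},\dots,y_{[r-1]}$ are bounded, and
$1+|L\{y\}|+|D^ry|$ is summable because $y$ is admissible. Under (A3)
and \eqref{eq:osgood}, item (1) and Lemma~\ref{lem:apriori} show that
$L_{u_r}\{y\}$ is bounded. The first part of (A3) then shows that $D^ry$
is bounded.

So $D^ry$ is bounded in both cases. For any variation $\eta$, the points
$\{y+\epsilon\eta\}(t)$ with $t\in\T^*$ and $|\epsilon|\le1$ lie in a
compact set, on which $L$ and the $L_{u_i}$ are bounded by (A2). Hence
$y+\epsilon\eta$ is admissible and $\cL[y+\epsilon\eta]$ may be
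differentiated term by term. We get $\ell(\eta)=0$, with bounded $f_i$.
By Lemma~\ref{lem:fund} the momenta are continuous at $0$, and
\eqref{eq:ELint} follows from Lemma~\ref{lem:basic}(2).

(3) Every cluster value $v$ of the bounded function $D^ry$ at $0$
satisfies $L_{u_r}(0,y_{[0]}(0),\dots,y_{[r-1]}(0),v)=P_r(0)$.
Injectivity leaves only one such $v$, so $y\in\cC^r$ in both cases. The
$f_i$ are then continuous at $0$, and so is $DP_{i+1}=q^i(f_i-P_i)$.
Thus $P_{i+1}\in\cC^1$. By Lemma~\ref{lem:basic}(3), the relations
\eqref{eq:momenta} and $P_0=0$ hold at $0$, with $D$ the derivative
along $\T$. This is \eqref{eq:ELnest}.
\end{proof}

\begin{corollary}
\label{cor:power}
Assume {\rm(A1)} and {\rm(A2)}. Let $p>1$ and $V=2+|u_r|$. Suppose that
for every $R>0$ there are $\delta,C>0$ such that, for $t\in\T$ and
$|u_0|,\dots,|u_{r-1}|\le R$,
\begin{gather}
\label{eq:lower}
L\ge\delta|u_r|^p-C,\qquad |L_{u_r}|\ge\delta|u_r|^{p-1}-C,\\
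\label{eq:power}
|L_{u_i}|\le C\,V^{(r-i+1)p-1}(\log V)^{r-i},\qquad i=0,\dots,r-1.
\end{gather}
Then the conclusions of Theorem~\ref{thm:EL}{\rm(2)} hold for every weak
extremizer.
\end{corollary}

\begin{proof}
Take $\psi(x)=1+\log x$, which satisfies \eqref{eq:osgood}. By
\eqref{eq:lower}, the ratios $V^p/\Lambda$, $V^{p-1}/W$ and
$(\log V)/\psi(W)$ are bounded. So (A3) holds.
\end{proof}

\begin{remark}
\label{rem:compare}
For $y\in\cC^r$, Theorem~\ref{thm:EL} uses only (A1) and (A2). By
contrast, hypothesis (H3) of \cite{BMT} asks that the $L_{u_i}$ be
differentiable at $\omega_0$ along all admissible functions in
$\mathcal Y^r$. This fails for $L=u_r^2/2$: add to a smooth admissible
function a cut-off of $|t-\omega_0|^{r+1/2}$.

The cases treated in \cite{BMT} are also covered by our argument. The
hypotheses there, read along $\{y\}$, make the $f_i$ continuous at
$\omega_0$ and give $\ell(\eta)=0$ for all variations.
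Lemma~\ref{lem:fund} and the end of the proof of Theorem~\ref{thm:EL}
then yield \eqref{eq:ELnest} on $\T$.
\end{remark}

\begin{remark}
The information at $\omega_0$ does not follow from \eqref{eq:EL}. Let
$n=1$, $r=2$, $a<\omega_0<b$ and $L=u_2^2/2$. The function
$y=|t-\omega_0|^3$ belongs to $\cC^2$ and solves \eqref{eq:EL} on
$\T^*$. But $P_1$ jumps at $\omega_0$, so $y$ is not a weak extremizer
for its own boundary data.

On the other hand, let $a\le\omega_0\le b$, and let $L$ be convex in $u$
and satisfy (A1) and (A2). Then an admissible solution $y$ of
\eqref{eq:ELint} with bounded $D^ry$ is a minimizer, since
Lemma~\ref{lem:fund}(c) gives $\cL[\bar y]-\cL[y]\ge\ell(\bar y-y)=0$
for all admissible $\bar y$ (cf.\ \cite{MT} for $r=1$).
\end{remark}

\begin{remark}
\label{rem:caveats}
Two provisos in our statement are absent from \cite{BMT}, but are needed
there too. Let $n=1$.

First, the orbits must be disjoint. If $a=\sigma^N(b)$, the integral is
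a sum over $b,\dots,\sigma^{N-1}(b)$. Take $L=h(t)u_0$, where $h$ is a
polynomial with exactly these zeros. Then $\cL\equiv0$, and
\eqref{eq:EL} fails at all other points.

Second, at $\omega_0$ the nested form \eqref{eq:ELnest} cannot always be
expanded into \eqref{eq:EL}. Take $r=3$, $h=|t-\omega_0|^{5/2}$ and
$L=hu_3+q^{-2}(Dh)u_2$. Then $P_3=h$ and $P_2=P_1=P_0=0$, so $\cL$ is
constant on admissible functions by Lemma~\ref{lem:fund}. Yet
$D^3f_3=D^3h$ does not exist at $\omega_0$. Theorem~\ref{thm:reg} gives
conditions under which the expansion is valid.
\end{remark}

\subsection{Existence and regularity of minimizers}
\label{sub:reg}

Since the integral is a series, existence requires no convexity.

\begin{lemma}
\label{lem:exist}
If $a\le\omega_0\le b$ and $L$ is continuous and satisfies {\rm(A4)},
then \eqref{P} has a minimizer.
\end{lemma}

\begin{proof}
Hermite interpolation gives an admissible polynomial. Fix an end-point
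$c\ne0$. For admissible $y$ and $j<r$, Lemma~\ref{lem:basic} gives
\begin{equation}
\label{eq:recover}
D^jy(t)=D^jy(c)-JD^{j+1}y(c)+JD^{j+1}y(t),\qquad t\in\T,
\end{equation}
where $D^jy(c)$ is prescribed. Hence $\sup|D^jy|\le C(1+\|D^ry\|_1)$ for
$j<r$. By (A4),
\[
S(y):=\sum_{\T^*}\mu\,\Theta(|D^ry|)\le\cL[y]+C_1(1+\|D^ry\|_1)<\infty.
\]
For each $\epsilon>0$ there is $C_\epsilon$ such that
$x\le\epsilon\Theta(x)+C_\epsilon$ for all $x\ge0$. Taking
$\epsilon=1/(2C_1)$ gives $S(y)\le2\cL[y]+C_2$. So $\inf\cL$ is finite,
and $S$ is bounded along a minimizing sequence $(y_\nu)$.

In particular $D^ry_\nu(t)$ is bounded for each $t\in\T^*$, and we pass
to a subsequence that converges at every such $t$. Since
\[
\sum_{0<|t|<\delta}\mu|D^ry_\nu|\le\epsilon S(y_\nu)+2\delta C_\epsilon,
\]
the tails are uniformly small, and $D^ry_\nu$ converges in
$\|\cdot\|_1$. By \eqref{eq:recover} and descending induction,
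$D^jy_\nu$ converges uniformly on $\T$ for $j<r$. The limit $y$ of
$y_\nu$ therefore lies in $\cW^r$ and satisfies the boundary conditions.
The functions $L\{y_\nu\}$ are uniformly bounded below and converge
pointwise to $L\{y\}$. By Fatou's lemma, $L\{y\}$ is summable and
$\cL[y]\le\inf\cL$.
\end{proof}

A minimizer defined on a real interval can be altered at a point outside
$\T$ without changing $\cL$. We therefore understand the regularity
question of \cite{BMT} as asking whether it agrees on $\T$ with a
regular function.

\begin{theorem}[Regularity]
\label{thm:reg}
Assume {\rm(A1)} and {\rm(A2)}, let $y\in\cC^r$ be a weak extremizer,
and let $1\le m\le\infty$. Suppose that $L$ is defined on a
neighbourhood of $z_0=\{y\}(\omega_0)$ in $\R\times(\R^n)^{r+1}$, that
$L_{u_0},\dots,L_{u_r}$ are of class $C^m$ there, and that
$\det L_{u_ru_r}(z_0)\ne0$.
\begin{enumerate}
\item The function $y$ is the restriction of a function in
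$C^{r+m}(\R,\R^n)$. If $m\ge r$, then \eqref{eq:EL} holds at $\omega_0$
too.
\item If the $L_{u_i}$ are real analytic near $z_0$, then $y$ is the
restriction of a $C^\infty$ function that is real analytic near
$\omega_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By the implicit function theorem there is a $C^m$ map $G$, analytic in
case (2), such that for $t\in\T^*$ near $0$
\begin{equation}
\label{eq:system}
D^ry=G(t,y_{[0]},\dots,y_{[r-1]},P_r),\qquad
DP_{i+1}=q^i\big(L_{u_i}\{y\}-P_i\big),
\end{equation}
where $0\le i<r$ and $P_0=0$.

(1) Membership in $\cC^j$ depends only on values near $0$. By
Lemma~\ref{lem:ext} it is preserved under composition with $C^j$ maps.
We claim that $y\in\cC^{r+j}$ and $P_1,\dots,P_r\in\cC^j$ for all
integers $j\le m$. For $j=0$ this follows from Theorem~\ref{thm:EL}.
Suppose it holds for some $j<m$. Then $f_i\in\cC^j$, so the second
equation in \eqref{eq:system} gives $P_{i+1}\in\cC^{j+1}$. Since
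$y_{[0]},\dots,y_{[r-1]}\in\cC^{j+1}$, the first equation gives
$D^ry\in\cC^{j+1}$. The claim follows, and Lemma~\ref{lem:ext} provides
the extension. If $m\ge r$, then $f_i\in\cC^r$, so every term of
\eqref{eq:EL} is continuous at $0$.

(2) Put $Z=(y,Dy,\dots,D^{r-1}y,P_1,\dots,P_r)$ and $Z_0=Z(0)$. By
\eqref{eq:system},
\begin{equation}
\label{eq:Z}
DZ(t)=H\big(t,Z(t),Z(qt),\dots,Z(q^rt)\big)
\end{equation}
near $0$, where $H$ is analytic near $(0,Z_0,\dots,Z_0)$. Choose
$\delta,M>0$ such that, when each of its arguments is within complex
distance $\delta$ of this point, $H$ is holomorphic, bounded by $M$, and
$M$-Lipschitz for the maximum of the norms of the arguments. Choose
$0<\rho\le\delta$ with $M\rho\le\min\{\delta,1/2\}$, so small that
\eqref{eq:Z} and $|Z-Z_0|\le\delta$ hold on
$\T_\rho=\T^*\cap(-\rho,\rho)$.

We use successive approximations (cf.\ \cite{HA}). The operator
\[
(\mathcal SX)(t)=Z_0+(1-q)t\sum_{k=0}^\infty q^k
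H\big(q^kt,X(q^kt),\dots,X(q^{k+r}t)\big)
\]
is a contraction, in the supremum norm, of the set of holomorphic
functions on the disc $|t|<\rho$ with $|X-Z_0|\le\delta$. It is also a
contraction of the set of functions on $\T_\rho$ with the same bound. In
the second set its fixed point is $Z$, by Lemma~\ref{lem:basic}(2). By
uniqueness, the holomorphic fixed point restricts to $Z$. The real part
$Y$ of its first component is thus real analytic on $(-\rho,\rho)$ and
equals $y$ on $\T_\rho$. Take $\zeta\in C_c^\infty((-\rho,\rho))$ equal
to $1$ near $0$. Then $\zeta Y+\sum_s(y-\zeta Y)(s)\chi_s$, in which the
sum is finite, is the required extension.
\end{proof}

\subsection{Sharpness of the growth condition}
\label{sub:sharp}

We call $L$ a \emph{Tonelli Lagrangian} if it is of class $C^\infty$ on
$\R\times(\R^n)^{r+1}$, satisfies (A4), and has $L_{u_ru_r}$ positive
definite everywhere.

\begin{theorem}
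\label{thm:sharp}
Let $n=1$, $a\le\omega_0\le b$ and $p>1$. Let $i=r-1$ or, if
$\omega_0\in\{a,b\}$, let $i$ be any of $0,\dots,r-1$. Let
$\psi:[1,\infty)\to[1,\infty)$ be nondecreasing with
$\int_1^\infty dx/(x\psi(x))<\infty$. Then there are boundary data and a
Tonelli Lagrangian $L=L(t,u_i,u_r)$, satisfying {\rm(A3)} with this
$\psi$ and \eqref{eq:lower}, such that
\begin{equation}
\label{eq:gap}
\min\{\cL[y]:y\text{ admissible}\}
<\inf\{\cL[y]:y\text{ admissible},\ D^ry\text{ bounded}\}.
\end{equation}
The momentum $P_r$ of every minimizer is unbounded. For
$\psi(x)=(1+\log x)^2$ one has in addition, for $t\in\T$,
\begin{equation}
\label{eq:powersharp}
|L_{u_i}|\le C\,V^{(r-i+1)p-1}(\log V)^{2(r-i+1)}.
\end{equation}
Hence, for these $i$, the power of $V$ in \eqref{eq:power} cannot be
increased.
\end{theorem}

\begin{proof}
Put $d=r-i$. We construct a singular trajectory, and a Lagrangian that
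penalizes large values of $u_r$ when $u_i$ falls well short of that
trajectory. Constants $C$ do not depend on $k$, $s$ or $u$.

\emph{Step 1: the trajectory.} Let $\lambda=q^{-(p-1)/(4p)}>1$. The
assumption on $\psi$ gives $\sum_k1/\psi(\lambda^k)<\infty$. Define
\[
\theta_0=1,\qquad
\theta_k=\sqrt q\,\theta_{k-1}+\frac1{\psi(\lambda^k)},\qquad
v_k=(q^{-k}\theta_k)^{1/p}.
\]
Then $\sum_k\theta_k<\infty$, the sequence $(v_k)$ increases, and
\begin{equation}
\label{eq:vk}
\theta_k\psi(\lambda^k)\ge1,\qquad v_k\ge q^{-k/(2p)},\qquad
v_k^{p-1}\ge\lambda^{2k}.
\end{equation}
Set $v(q^kc)=v_k$ on each branch. Both $v^p$ and $v$ are summable. Let
$w=J^rv\in\cW^r$, and take the boundary data of $w$ in \eqref{P}.
Iterating the definition of $J$ gives, for summable $h$,
\begin{equation}
\label{eq:kernel}
J^dh(t)=t^d\sum_{j=0}^\infty\kappa_jh(q^jt),
\end{equation}
with numbers $\kappa_j>0$ that depend only on $j$, $d$ and $q$. So
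$D^iw=J^dv$ has the sign of $t^d$. Keeping only the term $j=0$ and using
$v(q^ds)\ge v(s)$, we find
\begin{equation}
\label{eq:wlow}
|w_{[i]}(s)|=q^{id}|J^dv(q^ds)|\ge C^{-1}|s|^dv(s),\qquad s\in\T^*.
\end{equation}

\emph{Step 2: the Lagrangian.} Let $F(x)=(1+x^2)^{p/2}$, so that $F''>0$
and $F(v)$ is summable. Fix $K>\sum_{\T^*}\mu F(v)$. Choose a smooth
convex $\Phi$ with bounded derivative such that $\Phi=0$ on
$(-\infty,0]$ and $\Phi(1/4)=1$. Choose a smooth $g:\R\to[1/4,1]$ with
$g=1/4$ on $(-\infty,1/2]$ and $g=1$ on $[1,\infty)$. Define
\[
L(t,u)=F(u_r)+\sum_{s\in\T^*}\frac{K\chi_s(t)}{\mu(s)}\,
\Phi\bigg(\frac{u_r}{v(s)}-g\Big(\frac{u_i}{w_{[i]}(s)}\Big)\bigg).
\]
The term with index $s$ vanishes for $u_r\le v(s)/4$. Since
$v_k\to\infty$, the sum is locally finite and $L$ is smooth. Each term
is nonnegative, and is convex and nondecreasing in $u_r$. Hence
\[
L\ge|u_r|^p,\qquad L_{u_ru_r}>0,\qquad |L_{u_r}|\ge|F'(u_r)|.
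\]
So $L$ is a Tonelli Lagrangian, and it satisfies \eqref{eq:lower} and
the first part of (A3).

\emph{Step 3: growth.} Consider a point with $t\in\T$ and $L_{u_i}\ne0$.
Then $t=s=q^kc\in\T^*$ and $u_r>v_k/4$. Comparing the two partial
derivatives of the term with index $s$, and using $F'(u_r)>0$ and
\eqref{eq:wlow}, we get
\[
|L_{u_i}|\le\sup|g'|\,\frac{v(s)}{|w_{[i]}(s)|}\,|L_{u_r}|
\le C|s|^{-d}W.
\]
At this point
\[
\Lambda\ge(v_k/4)^p\ge C^{-1}\theta_k/|s|,\qquad
W\ge F'(v_k/4)\ge C^{-1}\lambda^{2k}.
\]
Thus $W\ge\lambda^k$ for all $k$ beyond a fixed index, and then
$\theta_k\psi(W)\ge1$ by \eqref{eq:vk}. For the finitely many remaining
$k$ we use $\psi\ge1$. In all cases $|s|^{-1}\le C\Lambda\psi(W)$, which
proves \eqref{eq:growth}.

Since $\Phi'$ is bounded, we also have
\[
|L_{u_i}|\le C|s|^{-d-1}v_k^{-1}\le Cv_k^{(d+1)p-1}\theta_k^{-d-1}.
\]
Here $v_k\le4V$, and so $k+1\le C\log V$ by \eqref{eq:vk}. For
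$\psi(x)=(1+\log x)^2$ we have $\theta_k^{-1}\le C(k+1)^2$, and
\eqref{eq:powersharp} follows.

\emph{Step 4: the gap.} Along $w$ the argument of $\Phi$ is $1-g(1)=0$.
So $w$ is admissible and $\cL[w]<K$. We claim that $\cL[y]\ge K$ for
every admissible $y$ with bounded $D^ry$.

Suppose instead that $\cL[y]<K$, and put $\varrho=D^iy/D^iw$ on $\T^*$.
Note that $y_{[i]}(s)/w_{[i]}(s)=\varrho(q^ds)$. Every value of $\Phi$
occurring in $\cL[y]$ is less than $1$, so its argument is less than
$1/4$. Hence
\begin{equation}
\label{eq:wall}
\varrho(q^ds)\le\tfrac12\quad\Longrightarrow\quad
D^ry(s)<\tfrac12v(s).
\end{equation}
Next, $D^iy=D^iy(0)+J^dD^ry$. For $d=1$ this is
Lemma~\ref{lem:basic}(2). If $0$ is an end-point, it holds for every $d$
because $D^jy(0)=0$ for $j<r$.

We can choose a branch $t_k=q^kc$ on which $D^iy(0)/D^iw\le0$. Indeed,
either $0$ is an end-point and $D^iy(0)=0$, or $d=1$ and $D^iw$ has
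opposite signs on the two branches. Put $\gamma_k=D^ry(t_k)/v_k$, so
that $\gamma_k\to0$. By \eqref{eq:kernel},
\begin{equation}
\label{eq:average}
\varrho(t_k)\le
\frac{\sum_j\kappa_jv_{k+j}\gamma_{k+j}}{\sum_j\kappa_jv_{k+j}}
\le\sup_{j\ge k}\gamma_j.
\end{equation}
The boundary conditions give $\varrho(t_0)=1$. So there is a largest $N$
with $\varrho(t_N)>1/2$. For $j\ge N$ we have $\varrho(t_{j+d})\le1/2$,
and hence $\gamma_j<1/2$ by \eqref{eq:wall}. Now \eqref{eq:average}
gives $\varrho(t_N)\le1/2$, a contradiction.

A minimizer exists by Lemma~\ref{lem:exist}, and the claim gives
\eqref{eq:gap}. Every minimizer therefore has unbounded $D^ry$, and
$|P_r|\ge|F'(D^ry)|$ is unbounded too.
\end{proof}

\begin{corollary}
\label{cor:iff}
Fix $q,\omega,r,n$, end-points with $a\le\omega_0\le b$, and a
nondecreasing $\psi:[1,\infty)\to[1,\infty)$. Consider all problems
\eqref{P} with arbitrary boundary data and a Tonelli Lagrangian
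satisfying {\rm(A3)} with this $\psi$. The following are equivalent:
\begin{enumerate}
\item $\psi$ satisfies \eqref{eq:osgood};
\item in every such problem, each weak extremizer has momenta in $\cC^1$
and satisfies \eqref{eq:ELnest} on all of $\T$;
\item every such problem has a minimizer that is the restriction of a
$C^\infty$ function;
\item in every such problem, the infimum of $\cL$ over admissible
functions in $\cC^r$ equals its infimum over all admissible functions.
\end{enumerate}
When these hold, every weak extremizer is the restriction of a
$C^\infty$ function and satisfies \eqref{eq:EL} on all of $\T$.
\end{corollary}

\begin{proof}
Assume (1). Positive definiteness makes $u_r\mapsto L_{u_r}$ injective.
So Theorems~\ref{thm:EL} and~\ref{thm:reg} give (2) and the last
assertion. Together with Lemma~\ref{lem:exist} they give (3), which
implies (4).

If (1) fails and $n=1$, Theorem~\ref{thm:sharp} with $i=r-1$ contradicts
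each of (2), (3) and (4). For $n>1$, use that example in the first
component. For each further component $j$, add $F(u_r^j)$ to $L$ and
impose zero boundary data. The result is a Tonelli Lagrangian, and (A3)
persists because $\Lambda$ and $W$ can only increase. The problem
decouples and $0$ minimizes the added parts, so the same conclusions
hold.
\end{proof}

\subsection{An Example}
\label{sub:ex}

Let $n=1$, $r=2$ and $a\le\omega_0\le b$. With any boundary data,
consider the problem of Mani\`a type
\begin{equation}
\label{eq:example}
\int_a^b\Big[(D^2y)^2+\big((y^{\sigma^2})^3-t\big)^2(D^2y)^8\Big]
d_{q,\omega}t\longrightarrow\min.
\end{equation}
Here $L=u_2^2+X^2u_2^8$, with $X=u_0^3-t$, is a Tonelli Lagrangian. It
violates the Tonelli--Morrey bound $|L_{u_0}|\le C(1+|L|+|L_{u_2}|)$.
Indeed, for fixed $t\ne0$ and $X=u_2^{-3}$, the left side grows like
$u_2^5$ and the right side like $u_2^2$. However,
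\[
W\ge2|u_2|+8X^2|u_2|^7\ge8|X|u_2^4,\qquad \Lambda\ge u_2^2,
\]
so that for $|u_0|\le R$
\[
|L_{u_0}|=6u_0^2|X|u_2^8\le R^2\Lambda^2W.
\]
Thus (A3) holds with $\psi\equiv1$. By Lemma~\ref{lem:exist},
\eqref{eq:example} has a minimizer. By Theorems~\ref{thm:EL}
and~\ref{thm:reg}, every minimizer is the restriction of a $C^\infty$
function that is analytic near $\omega_0$. Writing
$X=(y^{\sigma^2})^3-t$, it satisfies
\[
D^2\big[D^2y+4X^2(D^2y)^7\big]+3q\,(y^{\sigma^2})^2X\,(D^2y)^8=0
\]
at every point of $[a,b]_{q,\omega}$.

The beam problem \eqref{eq:beam}, with $a\le\omega_0\le b$, smooth
$E>0$ and smooth $\xi$, also satisfies (A3) with $\psi\equiv1$. By
Corollary~\ref{cor:iff} it has a smooth minimizer, which solves
$D^2[E^2D^2y]=q\,\xi$ on $[a,b]_{q,\omega}$.

The Lagrangians of Theorem~\ref{thm:sharp} depend on $t$. We do not know
whether \eqref{eq:osgood} remains necessary when only autonomous
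Lagrangians are allowed.

\end{document}
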